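\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand*{\QEDA}{\null\nobreak\hfill\ensuremath{\blacksquare}}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproperty}{Property}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}
\newtheorem{myassumption}{Assumption}
\newtheorem{problem}{Problem}
\newdefinition{myremark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{Necessary and Sufficient Conditions for Robust Output Regulation of Linear Systems with I.I.D.\ Sampling Intervals}
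\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the robust output regulation problem (ORP) for a linear plant can be solved from time-stamped samples of the regulation error, taken at independent and identically distributed intervals. The plant is assumed to be stabilizable, detectable and non-resonant with a known exosystem. The law of the intervals is arbitrary. For every moment, we find the supremum of the exponential decay rates that a causal regulator can guarantee under small perturbations of the plant matrices. It is expressed through the spectral radii of finite matrices attached to the zeros of aliased output signals. Every smaller rate is achieved by a finite-dimensional regulator made of a hybrid observer with bounded gains, a post-processing internal model and a stabilizing feedback. Under Poisson sampling of intensity $\lambda$, mean-square regulation is possible if and only if $\lambda$ exceeds twice the \emph{largest} real part of the plant eigenvalues. This replaces the sufficient matrix inequality of Basu, Ferrante and Fiacchini by an exact condition. When the error is scalar, linear regulators with constant matrices, theirs included, need $\lambda$ to exceed twice the \emph{sum} of the real parts of the unstable eigenvalues. Three examples illustrate the results.
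\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Background}
In the output regulation problem (ORP), a plant must be stabilized while its tracking error is driven to zero in spite of references and disturbances produced by an exosystem. With continuous measurements, a robust linear solution is given by the internal model principle \cite{Davison,Francis,Huang}. Hybrid regulators have been designed for non-pathological periodic sampling in \cite{Wang}, and for aperiodic sampling with bounded intervals in \cite{BFY}.

Basu, Ferrante and Fiacchini \cite{BFF} considered Poisson sampling, for which the intervals are unbounded. Their regulator combines a hybrid observer, a post-processing internal model and a stabilizer, all with constant matrices. Their main result \cite[Lemma~1 and Section~4]{BFF} is that a linear matrix inequality (LMI) is sufficient for the closed loop to be mean exponentially stable (MES). It does not say which sampling processes allow regulation, or how fast the error can be made to decay.

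Exact conditions are known for several related problems. Necessary and sufficient LMIs are given in \cite{Huff} for stabilization under Poisson sampling, and in \cite{Antunes} for mean-square stabilizability and detectability of impulsive renewal systems. They concern linear feedback laws and observers of a prescribed form. If the sensor runs its own Kalman filter and transmits state estimates, the required rate depends only on the least stable poles \cite{Xu}. For raw Poisson-sampled outputs, sufficient conditions for a bounded error covariance appear in \cite{Tanwani}.

The closest results belong to Kalman filtering with intermittent observations \cite{Sinopoli,Mo}. Park and Sahai \cite{Park} expressed the critical probability of independent packet losses in terms of eigenvalue cycles. They also showed that randomly dithered sampling breaks the cycles, so that only the dominant eigenvalue matters. Marelli, Sui, Rohr and Fu \cite{Marelli} treated general random measurement equations in discrete time. From these two works we take the idea of grouping eigenvalues that alias one another, and of weighing their growth against the probability that they remain unobserved. In both, the sampling is organized around a fixed time grid. A general interval law has no such grid, and aliasing may nevertheless occur, as Example~2 below shows. To our knowledge, no exact condition covering all interval laws was available, even for stabilization by output feedback.

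\subsection{Contributions}
We consider stabilizable, detectable and non-resonant plants, a known exosystem, and independent and identically distributed (i.i.d.) sampling intervals. As in \cite{BFF}, the input may vary between samples. The regulator knows the past sampling instants. Our results are the following.
\begin{itemize}
\item For every interval law and every moment order $r>0$, we find exactly which decay rates can be guaranteed robustly, that is, for all plants near the nominal one (Theorem~\ref{thm:main}). The upper bound holds for all causal regulators, including nonlinear and infinite-dimensional ones. Every smaller rate is achieved by a finite-dimensional regulator with a post-processing internal model, which also tolerates bounded noise (Corollary~\ref{cor:noise}).
\item For laws without atoms the answer has a closed form (Corollary~\ref{cor:poisson}). In the Poisson setting of \cite{BFF}, mean-square regulation is possible if and only if the intensity exceeds twice the largest real part of the plant eigenvalues.
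\item In that setting, no choice of constant regulator matrices reaches this threshold in general. For a scalar error, the intensity they require can be larger by a factor equal to the plant order (Proposition~\ref{prop:constant}).
\end{itemize}
The main step is Lemma~\ref{lem:key}. It shows that, whatever the interval law, it is enough to test output signals that are periodic up to an exponential factor.

Section~\ref{sec:2} states the problem and Section~\ref{sec:3} describes the regulator. The main results are proved in Section~\ref{sec:4}. Section~\ref{sec:5} contains examples and Section~\ref{sec:6} concludes.

\subsection{Notations}
Probability and expectation are written $\Prob$ and $\E$, and $\E[Y;\mathcal{B}]$ is the expectation of $Y$ times the indicator of $\mathcal{B}$. For a square matrix $A$, $\sigma(A)$ is the spectrum, $\rho(A)$ the spectral radius, and $\lambda_{\max}(A)$ the largest real part of an eigenvalue. Norms are Euclidean or induced by Euclidean norms. The restriction of $A$ to a subspace $V$ is $A|_V$, with norm zero if $V=\{0\}$. We write $\col(\cdot,\cdot)$ for vertical stacking, $\mathbf{1}$ for a vector of ones, and $x^+$ for the value of $x$ after a jump. The letter $c$ stands for finite constants that may change from line to line.

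\section{Problem Formulation}\label{sec:2}
The plant and the exosystem are
\begin{equation}\label{eq:plant}
\dot{x}_p=A_px_p+B_pu+E_pw,\qquad e_p=C_px_p-F_pw,\qquad \dot{w}=Sw,
\end{equation}
with $x_p\in\R^{n_p}$, $u\in\R^{m_p}$, $e_p\in\R^p$ and $w\in\R^q$, $q\geq1$. The matrix $S$ is known and its eigenvalues are purely imaginary. The error $e_p$ is measured only at the instants
\[
t_k=\delta_1+\dots+\delta_k,\qquad k\geq1,
\]
where the $\delta_k$ are i.i.d.\ with values in $(0,\infty)$. We put $t_0=0$. Nothing else is assumed about the law of $\delta_1$. Since $\Prob[t_k<t]\leq e^{t}(\E e^{-\delta_1})^k$, the number of samples in a bounded interval has finite mean. The tail of the law is measured by
\begin{equation}\label{eq:kappa}
\kappa=\sup\{s\in\R:\ \E e^{s\delta_1}<\infty\}\in[0,\infty].
\end{equation}
For Poisson sampling of intensity $\lambda$ we have $\kappa=\lambda$. The two classical assumptions of robust regulation are in force throughout.

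\begin{myassumption}\label{as:1}
$(A_p,B_p)$ is stabilizable and $(A_p,C_p)$ is detectable.
\end{myassumption}

\begin{myassumption}\label{as:2}
For every $\nu\in\sigma(S)$, the matrix $\begin{bmatrix}A_p-\nu I&B_p\\C_p&0\end{bmatrix}$ has rank $n_p+p$.
\end{myassumption}

Let $\alpha=\max\{0,\lambda_{\max}(A_p)\}$. Let $\alpha_0<0$ be the largest real part of an uncontrollable or unobservable eigenvalue of the plant, with $\alpha_0=-\infty$ if the plant is minimal.

A \emph{causal regulator} is any measurable rule producing a locally integrable input whose restriction to $[0,t]$ is determined, for each $t$, by the pairs $(t_k,e_p(t_k))$ with $0<t_k\leq t$.

\begin{problem}\label{prob:1}
Given $r>0$ and $\gamma\geq0$, find a causal regulator, a rate $\gamma'>\gamma$ and a neighborhood of $(A_p,B_p,C_p,E_p,F_p)$ such that, for every plant in the neighborhood and all $x_p(0)$, $w(0)$,
\begin{itemize}
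\item[(i)] $\E\|x_p(t)\|^r=O(e^{-\gamma't})$ as $t\to\infty$ if $w(0)=0$;
\item[(ii)] $\E\|e_p(t)\|^r=O(e^{-\gamma't})$ as $t\to\infty$.
\end{itemize}
\end{problem}

For $r=2$, $\gamma=0$ and Poisson sampling, these are the guarantees obtained in \cite{BFF}, now required on a neighborhood of the nominal plant. Nothing is asked of the regulator state, so that the necessity result applies as widely as possible. The regulator we construct stabilizes the whole closed loop.

\section{Solution Outline with a Post-processing Internal Model}\label{sec:3}
Let $S_0$ be the companion matrix of the minimal polynomial of $S$, with ones on the superdiagonal, and let $b_0=\col(0,\dots,0,1)$. The pair $G_1=I_p\otimes S_0$, $G_2=I_p\otimes b_0$ is controllable and is the usual $p$-copy internal model \cite{Huang}. For gains $K$ and $K_s$ to be chosen, set
\[
\fA=\begin{bmatrix}A_p&B_pK\\0&G_1\end{bmatrix},\qquad
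H=\begin{bmatrix}C_p&0\end{bmatrix},\qquad
\fB=\begin{bmatrix}B_pK_s\\G_2H\end{bmatrix},\qquad
\fA_c=\fA+\fB.
\]
Let the $n_o$ rows of $\Pi$ be an orthonormal basis of the orthogonal complement of the unobservable subspace of $(\fA,H)$. Then $A_o=\Pi\fA\Pi^\top$ and $H_o=H\Pi^\top$ form an observable pair, and $\Pi\fA=A_o\Pi$, $H=H_o\Pi$.

The regulator consists of a hybrid observer $\mathcal{O}$, an internal model $\mathcal{G}$ and a stabilizing feedback $\mathcal{K}$:
\begin{equation}\label{eq:reg}
\begin{aligned}
\mathcal{O}:&\quad \dot\chi=\fA_c\chi\quad(t\neq t_k),\qquad
\chi^+=\chi+\Pi^\top L_k(e_p-H\chi)\quad(t=t_k),\\
\mathcal{G}:&\quad \dot z=G_1z+G_2\hat e_p,\qquad \hat e_p=H\chi,\\
\mathcal{K}:&\quad u=Kz+K_s\chi.
\end{aligned}
\end{equation}
As in \cite{BFF}, the internal model processes the reconstructed error, and the observer estimates the deviation from steady state. There are two differences. The stabilizing feedback is taken directly from $\chi$, so it adds no modes that would have to be estimated. In addition, the gain $L_k$ depends on the recent sampling instants.

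The gain has two parameters, an integer $\ell\geq1$ and a number $\eta>0$. Put $\tau_j=t_{j\ell}$ and call $(\tau_j,\tau_{j+1}]$ the $j$th \emph{cycle}. For $t_k$ in this cycle, let
\begin{equation}\label{eq:gain}
\begin{gathered}
O_k=\begin{cases}H_oe^{A_o(t_k-\tau_j)},&t_k-\tau_j\leq1/\eta,\\0,&\text{otherwise},\end{cases}
\qquad W_k=\sum_{j\ell<i\leq k}O_i^\top O_i,\\
L_k=e^{A_o(t_k-\tau_j)}(\eta I+W_k)^{-1}O_k^\top .
\end{gathered}
\end{equation}
This is the classical regularized recursive least-squares gain, restarted every $\ell$ samples and switched off late in a long cycle. It needs a timer, a counter and one symmetric matrix. The switch gives the deterministic bound
\begin{equation}\label{eq:gainbound}
\|L_k\|\leq\eta^{-1}\|H_o\|\max_{0\leq t\leq1/\eta}\|e^{A_ot}\|^2 .
\end{equation}

The next two properties fix $K$ and $K_s$ by standard arguments.

\begin{myproperty}\label{pr:K}
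There is a real $K$ such that every unobservable eigenvalue of $(\fA,H)$ is an unobservable eigenvalue of $(A_p,C_p)$. For this $K$ and every plant $(A,B,C,E,F)$ close enough to the nominal one, there are $X$ and $Z$ with
\begin{equation}\label{eq:francis}
XS=AX+BKZ+E,\qquad ZS=G_1Z,\qquad CX=F.
\end{equation}
\end{myproperty}
\begin{proof}
For $\nu\in\sigma(S)$, let the $p$ columns of $N_\nu$ be a basis of $\ker(G_1-\nu I)$, and consider
\[
\det\begin{bmatrix}A_p-\nu I&B_pKN_\nu\\C_p&0\end{bmatrix}
\]
as a polynomial in the entries of $K$. The first $n_p$ columns are independent by detectability. By Assumption~\ref{as:2}, they can be completed to a basis by $p$ columns of $\col(B_p,0)$. As $K$ ranges over complex matrices, $KN_\nu$ takes every value, so the polynomial is not zero. Choose a real $K$ at which none of these finitely many polynomials vanishes. Then $(\fA,H)$ has no unobservable eigenvalue in $\sigma(S)$. An eigenvector of $\fA$ for any other eigenvalue has the form $\col(x,0)$, and the first claim follows.

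The solutions of $ZS=G_1Z$ form a space of dimension $pq$, because each of the $p$ blocks of $Z$ has rows $y,yS,yS^2,\dots$ with $y$ arbitrary. For $Z$ in this space, the map $(X,Z)\mapsto(XS-AX-BKZ,\,CX)$ thus acts between spaces of equal dimension. Suppose that $(X,Z)$ is in its kernel for the nominal plant. Then $Y=\col(X,Z)$ satisfies $\fA Y=YS$ and $HY=0$. The range of $Y$ is therefore an unobservable invariant subspace with spectrum in $\sigma(S)$, and $Y=0$. Hence the map is invertible for the nominal plant and for all nearby ones. \QEDA
\end{proof}

\begin{myproperty}\label{pr:Ks}
If $\gamma+r\alpha_0<0$, there is $K_s$ such that $\gamma+r\lambda_{\max}(\fA_c)<0$.
\end{myproperty}
\begin{proof}
We have
\[
\fA_c=\begin{bmatrix}A_p&0\\G_2C_p&G_1\end{bmatrix}+\begin{bmatrix}B_p\\0\end{bmatrix}\left(K_s+\begin{bmatrix}0&K\end{bmatrix}\right).
\]
If $\nu$ is an uncontrollable eigenvalue of this pair, there are row vectors $y_1,y_2$, not both zero, with
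\[
y_1(A_p-\nu I)+y_2G_2C_p=0,\qquad y_1B_p=0,\qquad y_2(G_1-\nu I)=0 .
\]
For $\nu\in\sigma(S)$, Assumption~\ref{as:2} gives $y_1=0$ and $y_2G_2=0$, which contradicts the controllability of $(G_1,G_2)$. So $\nu\notin\sigma(S)$ and $y_2=0$. Then $\nu$ is an uncontrollable eigenvalue of the plant, and $\re\nu\leq\alpha_0$. The remaining eigenvalues can be placed freely. \QEDA
\end{proof}

For a plant $\vartheta=(A,B,C,E,F)$ as in Property~\ref{pr:K}, define
\[
\xi=\col(x_p-Xw,\ z-Zw),\qquad \tilde x=\col(\xi,\chi).
\]
By \eqref{eq:francis}, $e_p=H_\vartheta\xi$ with $H_\vartheta=\begin{bmatrix}C&0\end{bmatrix}$, and $w$ disappears from the closed loop:
\begin{equation}\label{eq:cl}
\begin{cases}
\dot\xi=\begin{bmatrix}A&BK\\0&G_1\end{bmatrix}\xi+\begin{bmatrix}BK_s\\G_2H\end{bmatrix}\chi,\qquad\dot\chi=\fA_c\chi,&t\neq t_k,\\[2ex]
\xi^+=\xi,\qquad\chi^+=\chi+\Pi^\top L_k(H_\vartheta\xi-H\chi),&t=t_k.
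\end{cases}
\end{equation}
For the nominal plant, the estimation error $\varepsilon=\xi-\chi$ obeys
\begin{equation}\label{eq:nom}
\dot\xi=\fA_c\xi-\fB\varepsilon,\qquad\dot\varepsilon=\fA\varepsilon,\qquad
\varepsilon^+=\varepsilon-\Pi^\top L_kH_o\Pi\varepsilon .
\end{equation}

\begin{myproperty}\label{pr:Psi}
For the nominal plant, $\varepsilon_o=\Pi\varepsilon$ satisfies $\varepsilon_o(t_\ell^+)=\Psi_\eta\varepsilon_o(0)$, where
$\Psi_\eta=e^{A_ot_\ell}\,\eta(\eta I+W_\ell)^{-1}$.
\end{myproperty}
\begin{proof}
By \eqref{eq:nom}, $\dot\varepsilon_o=A_o\varepsilon_o$ and $\varepsilon_o^+=(I-L_kH_o)\varepsilon_o$. Put $W_0=0$. For $1\leq k\leq\ell$, both cases of \eqref{eq:gain} give $O_k^\top H_oe^{A_ot_k}=W_k-W_{k-1}$. Hence
\[
(I-L_kH_o)e^{A_ot_k}=e^{A_ot_k}(\eta I+W_k)^{-1}(\eta I+W_{k-1}),
\]
and induction yields $\varepsilon_o(t_k^+)=e^{A_ot_k}\eta(\eta I+W_k)^{-1}\varepsilon_o(0)$. \QEDA
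\end{proof}

\section{Main Results}\label{sec:4}
The obstacle to regulation is an error signal that happens to vanish at every sampling instant for a long time. We first describe the signals that have to be tested. A \emph{Floquet signal} is a function
\begin{equation}\label{eq:signal}
f(t)=C_pe^{A_pt}x+\sum_{\nu\in\sigma(S)}y_\nu e^{\nu t},\qquad x\in\Cx^{n_p},\quad y_\nu\in\Cx^p,
\end{equation}
not identically zero, such that $f(t+h)=e^{\mu h}f(t)$ for some $h>0$, some $\mu\in\Cx$ and all $t$. Its growth rate is $a_f=\re\mu$. Its zero set is $h$-periodic, and the set $\Theta_f$ of its zeros in $[0,h)$ is finite because $f$ is analytic.

For $s<\kappa$, define the nonnegative matrix $M_f(s)$ by
\begin{equation}\label{eq:M}
M_f(s)_{\theta\theta'}=\E\left[e^{s\delta_1};\ \theta+\delta_1-\theta'\in h\mathbb{Z}\right],\qquad\theta,\theta'\in\Theta_f .
\end{equation}
Independence of the intervals gives
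\begin{equation}\label{eq:Mk}
\left(M_f(s)^k\mathbf{1}\right)_\theta=\E\left[e^{st_k};\ f(\theta+t_1)=\dots=f(\theta+t_k)=0\right].
\end{equation}
In particular, $\rho(M_f(s))$ does not depend on the choice of $h$, is nondecreasing in $s$, and is less than one for $s<0$. We take it to be zero if $\Theta_f$ is empty. Finally, let
\begin{equation}\label{eq:gstar}
\kappa_f=\sup\{s<\kappa:\ \rho(M_f(s))<1\}\in[0,\kappa],\qquad
\gamma^\star=\min\Big\{-r\alpha_0,\ \inf_f\,(\kappa_f-ra_f)\Big\},
\end{equation}
where the infimum runs over all Floquet signals. The value $\gamma^\star=+\infty$ is allowed.

\begin{mytheorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let the sampling intervals be i.i.d.\ with any law on $(0,\infty)$, and let $r>0$, $\gamma\geq0$. The following are equivalent.
\begin{itemize}
\item[(a)] Problem~\ref{prob:1} is solved by some causal regulator.
\item[(b)] $\gamma<\gamma^\star$.
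\item[(c)] $\gamma+r\alpha_0<0$, and $\gamma+ra_f<\kappa_f$ for every Floquet signal $f$.
\item[(d)] There are $K,K_s,\ell,\eta$, a rate $\gamma'>\gamma$ and a constant $c$ such that the regulator \eqref{eq:reg}--\eqref{eq:gain} gives
\begin{equation}\label{eq:sup}
\E\Big[\sup_{t\geq0}e^{\gamma't}\|\tilde x(t)\|^r\Big]\leq c\,\|\tilde x(0)\|^r
\end{equation}
for every plant in a neighborhood of the nominal one and every $\tilde x(0)$.
\end{itemize}
\end{mytheorem}

Because the supremum is inside the expectation, \eqref{eq:sup} gives exponential convergence both in $r$th moment and almost surely. The proof rests on two lemmas. The first bounds what any regulator can do.

\begin{mylemma}\label{lem:nec}
If a causal regulator satisfies (i) and (ii) of Problem~\ref{prob:1} with rate $\gamma'$ on a neighborhood of the nominal plant, then $\gamma'\leq\gamma^\star$.
\end{mylemma}
\begin{proof}
Take the nominal plant and $w=0$. If $\nu$ is an uncontrollable eigenvalue, there is a row vector $y\neq0$ with $yx_p(t)=e^{\nu t}yx_p(0)$ for every input. If $\nu$ is unobservable with eigenvector $x\in\ker C_p$, the initial states $0$, $\re x$ and $\im x$ produce the same samples and hence the same input. The last two trajectories differ from the first by $\re(e^{\nu t}x)$ and $\im(e^{\nu t}x)$. In both cases (i) forces $\gamma'\leq-r\re\nu$. Thus $\gamma'\leq-r\alpha_0$.

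Now let $f$ be a Floquet signal and put $\bar s=\gamma'+ra_f$. We must show that $\bar s\leq\kappa_f$, and we may assume $\bar s>0$. Let $T_f\in(0,\infty]$ be the first $t_k$, $k\geq1$, at which $f(t_k)\neq0$.

The function $\re f$ has the form \eqref{eq:signal} with $x$ real and $y_{\bar\nu}=\bar y_\nu$. Choose one eigenvector $v_\nu$ of $S$ for each $\nu\in\sigma(S)$, with $v_{\bar\nu}=\bar v_\nu$. Then $w_0=\sum_\nu v_\nu$ is real, and there is a real matrix $\tilde F$ with $\tilde Fv_\nu=y_\nu$ for all $\nu$. Compare two experiments with the same sampling instants and with $w(0)=w_0$. The first uses the nominal plant and $x_p(0)=0$. The second uses $F_p-\epsilon\tilde F$ in place of $F_p$ and $x_p(0)=\epsilon x$, where $\epsilon>0$ is small enough for this plant to lie in the neighborhood.

As long as the two inputs agree, the two errors differ by $\epsilon\re f$. By induction over the samples, the inputs therefore agree on $[0,t]$ whenever $T_f>t$. Applying (ii) to both experiments, and repeating the argument for $\im f$, we get
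\[
\|f(t)\|^r\,\Prob[T_f>t]=O(e^{-\gamma't}).
\]
Evaluate this along $t_*+jh$, $j=0,1,\dots$, where $f(t_*)\neq0$. Since $\Prob[T_f>t]$ is nonincreasing in $t$, it follows that
\begin{equation}\label{eq:tail}
\Prob[T_f>t]\leq ce^{-\bar st},\qquad t\geq0.
\end{equation}
As $T_f\geq\delta_1$, this gives $\bar s\leq\kappa$, which settles the case of empty $\Theta_f$.

Otherwise let $0<s<\bar s$ and $\theta\in\Theta_f$. The shifted function $f(\theta+\cdot)$ is a Floquet signal with the same growth rate, so $T=T_{f(\theta+\cdot)}$ also satisfies \eqref{eq:tail}. For an integer $j\geq0$, the first index $k\geq0$ with $t_k\geq j$ is a stopping time. No instant in $[j,j+1)$ precedes $T$ unless this $t_k$ does. That event is determined by $\delta_1,\dots,\delta_k$ and implies $T>j$. Conditionally on these intervals, the mean number of instants in $[j,j+1)$ is at most $U=\sum_{i\geq0}\Prob[t_i<1]<\infty$. By \eqref{eq:Mk},
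\[
\sum_{k\geq0}\left(M_f(s)^k\mathbf{1}\right)_\theta=\sum_{k\geq0}\E\left[e^{st_k};\ t_k<T\right]
\leq U\sum_{j\geq0}e^{s(j+1)}\Prob[T>j]<\infty .
\]
This holds for every $\theta$, so $\rho(M_f(s))<1$. Letting $s\uparrow\bar s$ gives $\bar s\leq\kappa_f$. \QEDA
\end{proof}

For the converse, assume (c) and choose $K$, $K_s$ as in Properties~\ref{pr:K} and~\ref{pr:Ks}. Some Floquet signal has $a_f=\alpha$. Indeed, if $\alpha=0$ take $ye^{\nu t}$ with $\nu\in\sigma(S)$. If $\alpha>0$ take $C_pe^{A_pt}x$ for a dominant eigenvector $x$, which is nonzero by detectability. So (c) implies $\gamma+r\alpha<\kappa$, and we fix $\bar\alpha>\alpha$ and $\bar\gamma>\gamma$ with
\begin{equation}\label{eq:dom}
\E\,e^{(\bar\gamma+r\bar\alpha)\delta_1}<\infty .
\end{equation}

We need to control the states that a run of samples fails to reveal. A \emph{word} is a finite sequence $\omega=(s_1,\dots,s_k)$ of positive numbers, and its duration is $|\omega|=s_1+\dots+s_k$. Its hidden subspace and its weight are
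\[
\cN(\omega)=\left\{v\in\Cx^{n_o}:\ H_oe^{A_o(s_1+\dots+s_j)}v=0,\ 1\leq j\leq k\right\},\qquad
g(\omega)=e^{\gamma|\omega|}\left\|e^{A_o|\omega|}\big|_{\cN(\omega)}\right\|^r .
\]
For a concatenation of words we have
\begin{equation}\label{eq:concat}
\cN(\omega\omega')=\cN(\omega)\cap e^{-A_o|\omega|}\cN(\omega'),\qquad g(\omega\omega')\leq g(\omega)g(\omega').
\end{equation}
Write $\Delta_k=(\delta_1,\dots,\delta_k)$. Since $\lambda_{\max}(A_o)\leq\alpha$, \eqref{eq:dom} shows that $\E g(\Delta_k)$ is finite.

\begin{mylemma}\label{lem:key}
Under condition (c) of Theorem~\ref{thm:main}, $\E g(\Delta_k)\to0$ as $k\to\infty$.
\end{mylemma}
\begin{proof}
\emph{Step 1: periodic subspaces.} Call a subspace $V\neq\{0\}$ \emph{periodic} if $e^{A_oh}V=V$ for some $h>0$. We claim that for such $V$ the sequence
\[
b_k(V)=\E\left[g(\Delta_k);\ \cN(\Delta_k)=V\right]
\]
decays exponentially.

Let $v\in V$ be an eigenvector of $e^{A_oh}|_V$ whose eigenvalue $e^{\mu h}$ has the largest modulus, and put $f(t)=H_oe^{A_ot}v$. Then $f(t+h)=e^{\mu h}f(t)$, and $f\not\equiv0$ by observability. To see that $f$ has the form \eqref{eq:signal}, split $v=\sum_\nu v_\nu$ along the generalized eigenspaces of $A_o$. The function $e^{(A_o-\mu I)t}v$ is periodic, hence bounded on $\R$, so every nonzero $v_\nu$ is an eigenvector. If $\nu\in\sigma(S)$, its contribution to $f$ is $H_ov_\nu e^{\nu t}$. If $\nu\notin\sigma(S)$, then $v_\nu$ is the image under $\Pi$ of a generalized eigenvector of $\fA$ for $\nu$. Such a vector has the form $\col(x,0)$ and contributes $C_pe^{A_pt}x$. Thus $f$ is a Floquet signal with $a_f=\re\mu$.

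By (c), we can pick $s$ with $\gamma+ra_f<s<\kappa_f$. The spectral radius of $e^{A_oh}|_V$ is $e^{a_fh}$, so $e^{\gamma t}\|e^{A_ot}|_V\|^r\leq ce^{st}$ for $t\geq0$. If $\cN(\Delta_k)=V$, then $f$ vanishes at $t_1,\dots,t_k$. Hence $b_k(V)=0$ when $\Theta_f$ is empty. Otherwise, conditioning on $\delta_1$ and using \eqref{eq:Mk},
\[
b_k(V)\leq c\,\E[e^{s\delta_1}]\,\max_{\theta\in\Theta_f}\left(M_f(s)^{k-1}\mathbf{1}\right)_\theta .
\]
Since $\rho(M_f(s))<1$, the claim follows.

\emph{Step 2: intervals that are not atoms.} Let $D$ be the set of atoms of the law of $\delta_1$. It is countable and may be empty. Fix $\delta_1,\dots,\delta_{k-1}$ and a nonzero $v\in\cN(\Delta_{k-1})$, with the convention $\cN(\Delta_0)=\Cx^{n_o}$. The analytic function $s\mapsto H_oe^{A_o(t_{k-1}+s)}v$ is not identically zero, so it has countably many zeros. The probability that $\delta_k$ is one of them and lies outside $D$ is zero. Almost surely, then, each interval outside $D$ lowers the dimension of a nonzero hidden subspace. Consequently, almost surely, if $\cN(\Delta_k)\neq\{0\}$, at most $n_o$ entries of $\Delta_k$ lie outside $D$.

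\emph{Step 3: induction on the dimension.} For $1\leq d\leq n_o+1$, let
\[
\phi_{d,k}=\E\left[g(\Delta_k);\ \dim\cN(\Delta_k)\geq d\right].
\]
By \eqref{eq:concat} and independence, $\phi_{d,k+k'}\leq\phi_{d,k}\phi_{d,k'}$. We have $\phi_{n_o+1,k}=0$ and $\phi_{1,k}=\E g(\Delta_k)$. It is therefore enough to prove that $\phi_{d+1,k}\to0$ implies $\phi_{d,k}\to0$.

Fix $m$ with $\phi_{d+1,m}\leq1/4$. The set $\mathcal{D}=\{\omega\in D^m:\dim\cN(\omega)=d\}$ is countable, so it has a finite subset $\mathcal{F}$ with $\E[g(\Delta_m);\,\Delta_m\in\mathcal{D}\setminus\mathcal{F}]\leq1/4$. Call a word $\omega$ with $m$ entries \emph{light} if $\dim\cN(\omega)>d$ or $\omega\in\mathcal{D}\setminus\mathcal{F}$. Then
\begin{equation}\label{eq:light}
\E\left[g(\Delta_m);\ \Delta_m\text{ is light}\right]\leq1/2 .
\end{equation}
Let $\mathcal{F}_{\rm per}$ be the set of $\omega\in\mathcal{F}$ for which $\cN(\omega)$ is periodic.

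Cut $\Delta_{km}$ into independent blocks $\omega_1,\dots,\omega_k$ of $m$ entries each, and suppose that $V=\cN(\Delta_{km})$ has dimension at least $d$. By \eqref{eq:concat},
\[
e^{A_ot_{(i-1)m}}V\subseteq\cN(\omega_i\cdots\omega_k)\subseteq\cN(\omega_i),\qquad1\leq i\leq k .
\]
In particular, every block has a hidden subspace of dimension at least $d$. If $\omega_i\in\mathcal{F}$, that dimension is exactly $d$, and both inclusions are equalities:
\begin{equation}\label{eq:rigid}
e^{A_ot_{(i-1)m}}V=\cN(\omega_i\cdots\omega_k)=\cN(\omega_i).
\end{equation}
Suppose that a word $\omega\in\mathcal{F}$ occurs at two positions $i<i'$. Then \eqref{eq:rigid} gives $e^{A_oh}\cN(\omega)=\cN(\omega)$ with $h=t_{(i'-1)m}-t_{(i-1)m}>0$, so $\omega\in\mathcal{F}_{\rm per}$. Each word of $\mathcal{F}\setminus\mathcal{F}_{\rm per}$ thus occurs at most once. By Step~2, at most $n_o$ blocks lie outside $D^m$. Hence, almost surely on the event $\dim V\geq d$, at most $N=n_o+\#\mathcal{F}$ blocks are neither light nor in $\mathcal{F}_{\rm per}$. The number $N$ does not depend on $k$.

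Let $\mathcal{B}_j$ be the event that at most $N$ of $\omega_1,\dots,\omega_j$ fail to be light. Put $\psi_0=1$. By \eqref{eq:light} and independence,
\[
\psi_j:=\E\left[g(\omega_1)\cdots g(\omega_j);\ \mathcal{B}_j\right]
\leq\sum_{i=0}^{\min(N,j)}\binom{j}{i}\left(\E g(\Delta_m)\right)^i2^{-(j-i)},
\]
which decays exponentially in $j$.

Now split the event $\dim V\geq d$ according to the first block that belongs to $\mathcal{F}_{\rm per}$. If there is none, $\mathcal{B}_k$ occurs. If it is $\omega_{j+1}=\omega$, then $\mathcal{B}_j$ occurs, and $\cN(\omega_{j+1}\cdots\omega_k)=\cN(\omega)$ by \eqref{eq:rigid}. Using \eqref{eq:concat} and independence once more,
\[
\phi_{d,km}\leq\psi_k+\sum_{j=0}^{k-1}\psi_j\sum_{\omega\in\mathcal{F}_{\rm per}}b_{(k-j)m}(\cN(\omega)).
\]
The set $\mathcal{F}_{\rm per}$ is finite. By Step~1, the double sum is a convolution of two exponentially decaying sequences, so $\phi_{d,km}\to0$. Submultiplicativity then gives $\phi_{d,k}\to0$. \QEDA
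\end{proof}

\noindent\textsc{Proof of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:nec} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) follows from \eqref{eq:gstar}. For (d)$\Rightarrow$(a), start the regulator at zero, and recall that $e_p=H_\vartheta\xi$ and that $x_p$ is a component of $\xi$ when $w=0$. It remains to prove (c)$\Rightarrow$(d). We keep the choices of $K$, $K_s$, $\bar\alpha$ and $\bar\gamma$ made above.

Let $\varepsilon_u$ be the coordinates of the orthogonal projection of $\varepsilon=\xi-\chi$ on the unobservable subspace of $(\fA,H)$. For $\beta>0$, the vector $\zeta=\col(\beta\xi,\beta\varepsilon_u,\varepsilon_o)$ is an invertible linear function of $\tilde x$. Let $\Phi_\vartheta$ be the transition matrix of \eqref{eq:cl} from $0$ to $t_\ell^+$ in these coordinates. For the nominal plant, \eqref{eq:nom} shows that $\xi$ and $\varepsilon_u$ do not jump, and Property~\ref{pr:Psi} gives
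\begin{equation}\label{eq:tri}
\Phi_{\rm nom}=\begin{bmatrix}e^{A_st_\ell}&\beta\Gamma\\0&\Psi_\eta\end{bmatrix}.
\end{equation}
Here the random matrix $\Gamma$ does not depend on $\beta$. The constant matrix $A_s$ is block triangular, and its eigenvalues are those of $\fA_c$ and the unobservable ones of $(\fA,H)$. By (c) and Properties~\ref{pr:K} and~\ref{pr:Ks}, $\gamma+r\lambda_{\max}(A_s)<0$.

\emph{Choice of $\ell$ and $\eta$.} By the last inequality and Lemma~\ref{lem:key}, we can fix $\ell$ with
\[
\E\left[e^{\gamma t_\ell}\|e^{A_st_\ell}\|^r\right]+\E g(\Delta_\ell)<1/2 .
\]
On each sample path, $W_\ell$ does not depend on $\eta$ once $\eta\leq1/t_\ell$, and its kernel is then $\cN(\Delta_\ell)$. As $\eta\to0$, the matrix $\eta(\eta I+W_\ell)^{-1}$ tends to the orthogonal projector on this kernel. Hence $e^{\gamma t_\ell}\|\Psi_\eta\|^r\to g(\Delta_\ell)$. Moreover $\|\Psi_\eta\|\leq\|e^{A_ot_\ell}\|\leq ce^{\bar\alpha t_\ell}$ for all $\eta$. By \eqref{eq:dom} and dominated convergence, we can fix $\eta$ with
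\begin{equation}\label{eq:diag}
\E\left[e^{\gamma t_\ell}\left(\|e^{A_st_\ell}\|^r+\|\Psi_\eta\|^r\right)\right]<1/2 .
\end{equation}

\emph{A uniform bound.} The eigenvalues of the nominal flow matrix of \eqref{eq:cl} have real part at most $\alpha$. By Gronwall's inequality, the flow over a time $t$ has norm at most $ce^{\bar\alpha t}$, uniformly for $\vartheta$ near the nominal plant. The jump matrices are bounded by \eqref{eq:gainbound}, and a cycle contains $\ell$ jumps. So the transition matrix of \eqref{eq:cl} between two times $t'\leq t$ of one cycle, endpoints included, has norm at most
\begin{equation}\label{eq:cycle}
c\,e^{\bar\alpha(t-t')},
\end{equation}
with $c$ deterministic and independent of $\vartheta$.

\emph{Choice of $\beta$, $\gamma'$ and the neighborhood.} By \eqref{eq:cycle}, $\|\Gamma\|\leq ce^{\bar\alpha t_\ell}$. By \eqref{eq:tri}, \eqref{eq:diag} and dominated convergence, we can fix $\beta$ so small that $\E[e^{\gamma t_\ell}\|\Phi_{\rm nom}\|^r]<1/2$. The gains $L_k$ do not depend on $\vartheta$, so $\Phi_\vartheta$ is continuous in $\vartheta$ on each sample path. By \eqref{eq:dom}, \eqref{eq:cycle} and dominated convergence in $(\gamma',\vartheta)$, there are $\gamma'\in(\gamma,\bar\gamma)$ and a neighborhood of the nominal plant on which
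\[
\E\left[e^{\gamma't_\ell}\|\Phi_\vartheta\|^r\right]\leq1/2 .
\]

\emph{Conclusion.} The gain is restarted in each cycle. The pairs formed by the duration and the transition matrix of successive cycles are therefore i.i.d., and $\E[e^{\gamma'\tau_j}\|\zeta(\tau_j^+)\|^r]\leq2^{-j}\|\zeta(0)\|^r$. Bounding the supremum by a sum over the cycles, and using \eqref{eq:cycle} and independence, we obtain
\[
\E\Big[\sup_{t\geq0}e^{\gamma't}\|\zeta(t)\|^r\Big]\leq c\,\E\left[e^{(\gamma'+r\bar\alpha)t_\ell}\right]\sum_{j\geq0}2^{-j}\,\|\zeta(0)\|^r .
\]
The right-hand side is finite by \eqref{eq:dom}, and \eqref{eq:sup} follows. \QEDA

\medskip
Unless sums of intervals hit an aliasing period with positive probability, the formula simplifies.

\begin{mycorollary}\label{cor:poisson}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that $\Prob[e^{(\nu-\nu')t_k}=1]=0$ for all $k\geq1$ and all distinct $\nu,\nu'\in\sigma(A_p)\cup\sigma(S)$, as is the case when the law of $\delta_1$ has no atoms. Then
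\[
\gamma^\star=\min\{-r\alpha_0,\ \kappa-r\alpha\}.
\]
In particular, under Poisson sampling of intensity $\lambda>0$, Problem~\ref{prob:1} with $r=2$ and $\gamma=0$ is solvable if and only if
\begin{equation}\label{eq:poisson}
\lambda>2\lambda_{\max}(A_p).
\end{equation}
Condition \eqref{eq:poisson} is necessary even if only the nominal plant is to be stabilized.
\end{mycorollary}
\begin{proof}
The functions $t^je^{\nu t}$ are linearly independent. A Floquet signal is therefore a sum of terms $ye^{\nu t}$ with distinct $\nu\in\sigma(A_p)\cup\sigma(S)$ satisfying $e^{\nu h}=e^{\mu h}$. So $a_f\leq\alpha$, and we have seen that equality is attained. If $f$ has a zero, it has at least two terms, and the hypothesis gives $\Prob[t_k\in h\mathbb{Z}]=0$ for all $k\geq1$. Every positive power of $M_f(s)$ then has zero diagonal, so $M_f(s)$ is nilpotent. Thus $\kappa_f=\kappa$ for all $f$, which gives the formula and \eqref{eq:poisson}. For the last claim, suppose $\lambda_{\max}(A_p)>0$ and take $f=C_pe^{A_pt}x$ with $x$ a dominant eigenvector. The proof of \eqref{eq:tail} then works with $\tilde F=0$ and $w=0$. \QEDA
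\end{proof}

The design does not rely on exact measurements.

\begin{mycorollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}(d), add a measurable disturbance to $\dot x_p$ and an error to each sample of $e_p$, all bounded in norm by a constant $\bar d$. Then
\[
\E\|\tilde x(t)\|^r\leq c\left(e^{-\gamma't}\|\tilde x(0)\|^r+\bar d^{\,r}\right),\qquad t\geq0 .
\]
\end{mycorollary}
\begin{proof}
By linearity and \eqref{eq:sup}, we may take $\tilde x(0)=0$ and $\bar d=1$. Consider the response to the perturbations acting in the $j$th cycle. By \eqref{eq:gainbound} and \eqref{eq:cycle}, it is at most $ce^{\bar\alpha(t-\tau_j)}$ during that cycle, and it evolves freely afterwards. By \eqref{eq:sup} and \eqref{eq:dom}, it is thus bounded for $t\geq\tau_j$ by $R_je^{-\gamma'(t-\tau_j)/r}$, where $R_j$ is a fixed function of $(\delta_k)_{k>j\ell}$ with finite $r$th moment.

Let $Y_i$ be the sum of the $R_j$ with $\tau_j\in[i,i+1)$. Since $R_j$ is independent of $\tau_j$ and $\Prob[\tau_j<1]$ decays geometrically, $\E Y_0^r<\infty$. Here we use Minkowski's inequality if $r\geq1$ and the subadditivity of $y\mapsto y^r$ if $r<1$. Restarting at the first $\tau_j\geq i$ gives $\E Y_i^r\leq\E Y_0^r$. The same inequalities, applied to $\|\tilde x(t)\|\leq\sum_{0\leq i\leq t}Y_ie^{-\gamma'(t-i-1)/r}$, complete the proof. \QEDA
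\end{proof}

We now compare \eqref{eq:poisson} with what constant matrices allow. The regulator of \cite{BFF} has the form
\begin{equation}\label{eq:const}
\dot x_c=A_cx_c\quad(t\neq t_k),\qquad x_c^+=J_cx_c+B_ce_p\quad(t=t_k),\qquad u=C_cx_c .
\end{equation}
The next bound is a Poisson counterpart of Elia's bound for linear control over fading channels \cite{Elia}.

\begin{myproposition}\label{prop:constant}
Suppose that, under Poisson sampling of intensity $\lambda$ and with $w=0$, a regulator \eqref{eq:const} of any finite order makes the closed-loop state $\col(x_p,x_c)$ MES. Then
\[
p\lambda>2\sum_{\nu\in\sigma(A_p),\ \re\nu>0}\re\nu ,
\]
where eigenvalues are counted with algebraic multiplicity.
\end{myproposition}
\begin{proof}
The flow and jump matrices of the closed loop are
\[
\mathsf{F}=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\qquad
\mathsf{J}=\begin{bmatrix}I&0\\B_cC_p&J_c\end{bmatrix}.
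\]
Let $\Phi(t)$ be the transition matrix, and put $\mathcal{L}(P)=\mathsf{F}^\top P+P\mathsf{F}+\lambda(\mathsf{J}^\top P\mathsf{J}-P)$. Conditioning on the first jump gives $\E[\Phi(t)^\top\Phi(t)]=e^{\mathcal{L}t}(I)$. By MES, the matrix $P=\int_0^\infty e^{\mathcal{L}t}(I)\,dt$ exists, is positive definite and satisfies $\mathcal{L}(P)=-I$.

Let $n_+$ be the number of eigenvalues in the sum, which we may assume positive. Let the $n_+$ columns of $Q$ span the vectors $\col(x,0)$ with $x$ in the corresponding invariant subspace of $A_p$, normalized so that $Q^\top PQ=I$. Then $\mathsf{F}Q=QA_+$, where $\tr A_+$ equals the sum in the statement. The matrix $\mathsf{J}$ fixes $\col(x,0)$ whenever $C_px=0$. Hence $\mathsf{J}Q$ and $Q$ agree on a subspace of dimension at least $n_+-p$, and $\tr(Q^\top\mathsf{J}^\top P\mathsf{J}Q)\geq n_+-p$. It follows that
$0>\tr(Q^\top\mathcal{L}(P)Q)\geq2\tr A_+-p\lambda$. \QEDA
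\end{proof}

\begin{myremark}
A Floquet signal with a zero combines eigenvalues that lie on one vertical line and have commensurable differences. There are finitely many such groups. For each of them one $h$ can be used, and $e^{-\mu t}f(t)$ is a trigonometric polynomial of bounded degree. The matrices $M_f(s)$ can therefore be taken of bounded size, although the family of signals is infinite. \hfill$\square$
\end{myremark}

\begin{myremark}
The design consists of a generic choice of $K$, eigenvalue placement for $K_s$, a sufficiently large $\ell$, and then a sufficiently small $\eta$. Inequality \eqref{eq:diag} certifies a given pair $(\ell,\eta)$. The proof gives no a priori bound on these two parameters or on the size of the neighborhood. \hfill$\square$
\end{myremark}

\section{Illustrative Examples}\label{sec:5}
All plants below are minimal, have $m_p=p=1$ and satisfy Assumption~\ref{as:2}. We take $r=2$.

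\textit{Example 1 (Poisson sampling).} The servomotor of \cite{BFF} has poles $-2$ and $0.8$ and is sampled with $\lambda=2$. By Corollary~\ref{cor:poisson}, the critical intensity is $1.6$ and $\gamma^\star=0.4$. The surge tank of \cite{BFF} has poles $0.4\pm\sqrt{0.66}$ and $\lambda=4.5$. Its critical intensity is about $2.425$, and $\gamma^\star\approx2.075$. The designs reported there have observer decay rate $0.1$ in both cases.

With several unstable poles, the difference concerns solvability itself. Consider a plant with no zeros and one pole $a>0$ of multiplicity $n_p$. By Proposition~\ref{prop:constant}, every regulator \eqref{eq:const} needs $\lambda>2n_pa$. The regulator \eqref{eq:reg} can be tuned for every $\lambda>2a$.

\textit{Example 2 (aliasing without a grid).} Let $S=0$, and let the plant have no zeros and poles $a$, $a\pm i$, with $a>0$. Let $\delta_1$ equal $1$ or $2\pi-1$, each with probability $1/2$. The intervals are bounded, so $\kappa=\infty$. They are incommensurable, so the samples lie on no grid.

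Apart from constants, the Floquet signals are $e^{at}(c_{-1}e^{-it}+c_0+c_1e^{it})$. They have at most two zeros modulo $h=2\pi$, and each interval moves the phase by $\pm1$ modulo $2\pi$. Hence $\rho(M_f(s))=0$ unless there are two zeros at distance $1$, as for $f(t)=e^{at}(\cos t-\cos\frac12)$. In that case, up to the order of the zeros,
\[
M_f(s)=\frac12\begin{bmatrix}0&e^{s}\\e^{(2\pi-1)s}&0\end{bmatrix},\qquad\rho(M_f(s))=\frac{e^{\pi s}}{2}.
\]
Therefore $\gamma^\star=(\ln2)/\pi-2a$, and robust mean-square regulation is possible if and only if
\[
a<\frac{\ln2}{2\pi}\approx0.110 .
\]
In contrast, Corollary~\ref{cor:poisson} gives $\gamma^\star=\infty$ for periodic sampling with either of the two periods, and for every law with bounded support and no atoms. A random choice between two harmless periods can thus defeat every causal regulator.

\textit{Example 3 (packet losses).} Let $S=0$, and let the plant have no zeros and poles $a\pm i\pi/2$, with $a>0$. Samples are sent at integer times and lost independently with probability $\varrho\in(0,1)$. Then $\Prob[\delta_1=j]=(1-\varrho)\varrho^{j-1}$ and $\kappa=-\ln\varrho$. The Floquet signals with zeros are multiples of shifts of $e^{at}\sin(\pi t/2)$. They have one zero modulo $h=2$, and
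\[
M_f(s)=\frac{(1-\varrho)\varrho e^{2s}}{1-\varrho^2e^{2s}},
\]
which is less than one exactly when $\varrho e^{2s}<1$. So $\gamma^\star=\kappa/2-2a$, and robust mean-square regulation is possible if and only if $\varrho<e^{-4a}$. This agrees with the known critical loss probability for Kalman filtering with two opposite discrete-time eigenvalues of modulus $e^a$ and a scalar output \cite{Mo,Park}.

\section{Conclusions}\label{sec:6}
For stabilizable, detectable and non-resonant linear plants, we have found the exact range of moment decay rates at which robust output regulation is possible from time-stamped samples with i.i.d.\ intervals. The range is determined by the uncontrollable and unobservable modes, the tail of the interval law, and the probability that the samples keep falling on the zeros of a Floquet signal. A finite-dimensional regulator with a post-processing internal model achieves all of it. Under Poisson sampling, mean-square solvability depends only on the dominant plant eigenvalue, whereas constant regulator matrices with a scalar error must pay for all unstable eigenvalues together. Explicit bounds on the cycle length and on the robustness margin, and the case of dependent intervals, are not addressed here.

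\end{document}
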